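# Two-Valued Hadamard Weights and Sparse Semidefinite Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much harder semidefinite least squares becomes when entrywise (Hadamard) weights are replaced by a general sparse operator. Consider an integer operator of size $s$ and full column rank, with $O(\log s)$-bit entries and a bounded number of nonzeros in each row and column. Least squares with this operator, over free variables and semidefinite blocks of total order $\nu$, is reduced to $\operatorname{polylog}(s)\log(2/\varepsilon)$ H-norm nearest correlation matrix problems, where $\varepsilon$ is the relative accuracy. These problems have order only $O(\nu+\sqrt{s\log s})$. Their weights take two values, whose ratio $\rho$ is any given upper bound on the condition number of the operator.

Hence an H-norm solver that needs $N^\alpha\rho^\beta$ operations at order $N$, up to logarithms, with $\alpha\ge2$, $\beta\ge0$ and $\alpha+2\beta<4$, would improve polynomially on the conjugate gradient bound for such sparse systems when their condition number equals their dimension.

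For an arbitrary integer operator with integer equality and inequality constraints and a bounded Karush–Kuhn–Tucker point, one problem with zero–one weights represents the solutions exactly. It has the same order, with inequalities counted in $\nu$. For data from a finite set, this order is optimal in the worst case up to a constant factor.

**Keywords:** Conic least squares problem, Nearest correlation matrix, Hadamard weights, Condition number, Fast gradient methods, Permutation networks.

**Mathematics Subject Classification:** 90C22, 90C20, 90C60, 65F10, 15A83.

## 1 Introduction

Xia [24] applied Nesterov's gradient schemes to duals of the conic least squares problem

$$
\min_x\ \|Ax-b\|^2\quad\text{s.t.}\quad Ex=f,\quad Gx\le h,\quad x-d\in\mathcal K. \tag{1.1}
$$

Throughout this paper,

$$
\mathcal K=\mathbb R^{k_0}\times\mathbb S^{n_1}_+\times\cdots\times\mathbb S^{n_t}_+,\qquad \nu=n_1+\cdots+n_t .
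$$

The vector $x\in\mathbb R^k$ lists the free variables and the upper triangular entries of the blocks. The matrix $A$ has $p$ rows, and there are $q$ inequalities.

A main point of [24] is that $A$ may be any linear operator, whereas the dual of Malick [18] is built for the identity. The principal application tested there is the H-norm problem

$$
\min_{X\in\mathcal F}\ \|H\circ(X-C)\|_F^2 . \tag{1.2}
$$

Here $\circ$ is the entrywise product, and $\mathcal F$ is the set $\mathcal E^N$ of correlation matrices, that is, positive semidefinite matrices of order $N$ with unit diagonal. The choice $\mathcal F=\mathbb S^N_+$ is also considered below. A *$\delta$-solution* of (1.2) is a matrix in $\mathcal F$ whose objective value is within $\delta$ of the minimum.

The operator in (1.2) is diagonal, so it looks much closer to the identity than to a general $A$. Indeed, for $\mathcal F=\mathbb S_+^N$ and positive $H$ of rank one, a single eigenvalue decomposition solves the problem. It is natural to ask how much more general model (1.1) really is. In particular, can diagonal weights admit a better efficiency estimate than a general sparse operator with the same condition number?

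Higham [12] already noted that the H-norm is harder to handle than the Frobenius norm. Algorithms for it include interior-point methods [23], augmented Lagrangian methods [20, 22] and fast gradient methods [13, 24]. With zero–one weights, (1.2) contains semidefinite matrix completion. Polynomially solvable cases of that problem are given in [16], and the hardness results in [9, 11] concern versions with a rank constraint. The closest precedents for the present work are the reductions of Kyng and Zhang [15] from general to structured linear systems, and of Ding, Kyng and Zhang [7] from linear programs to two-commodity flows. These preserve the number of nonzeros up to logarithms and allow polynomial losses in conditioning or accuracy.

A reduction of that kind would not settle the question above. If an operator of size $s$ were encoded in a matrix of order $s$, writing down the matrix would already cost $s^2$ operations, as much as the conjugate gradient method needs for a sparse system. A polynomial loss in the condition number would also hide the quantity that governs gradient methods. The reduction must therefore use a matrix of order about $\sqrt s$, and it must preserve the condition number.

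This paper gives such a reduction. It has three consequences.

1. Let $A$ be an integer matrix of full column rank with a bounded number of nonzeros per row and column. Least squares over $\mathcal K$ reduces to problems (1.2) with two weight values, whose ratio is the condition number of $A$. The number of problems is polynomial in the bit length of the entries and in the logarithms of the size and the inverse accuracy (Theorem 3.1). For $\mathcal F=\mathbb S^N_+$, the two classes thus have the same exponents in both dimension and condition number (Corollary 3.1).
2. Every integer instance of (1.1) of size $s$ with a bounded Karush–Kuhn–Tucker (KKT) point is represented by one problem (1.2) of order $O(\nu+q+\sqrt{s\log s})$. The representation is exact with zero–one weights and approximate with positive weights (Theorems 4.1 and 4.2).
3. For exact representations with data from a fixed finite set, this order is optimal in the worst case, including the logarithm (Theorem 4.3).

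The construction rests on one observation. Adding a row and a column to the matrix in (1.2) makes available a linear relation between rows of an off-diagonal block, and the weights can switch this relation on or off separately in every column. A matrix of order $N$ can therefore carry about $N^2$ wires. The constants are large, so the results concern complexity and are not proposed as numerical methods.

The paper is arranged as follows. In §2, a conic linear system is encoded in a weight pattern and an error bound is proved. In §3, this is applied to operators of full column rank. In §4, the general model is treated. Two classical facts on networks are stated in Appendix A.

## 2 The Reformulation

This section encodes the system

$$
Ax=b,\qquad x\in\mathcal K,\qquad A\in\mathbb Z^{p\times k},\quad b\in\mathbb Z^p. \tag{2.1}
$$

In §§2.1 the residual is written as a circuit. In §§2.2 and §§2.3 the circuit is laid out on the entries of a matrix. The error bound is in §§2.4.

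**Some notations.** Let $S(x)$ be the block diagonal matrix of order $\nu$ formed by the blocks of $x$, so that $x\in\mathcal K$ iff $S(x)\succeq0$. Unit vectors are denoted by $e_i$, and $\|\cdot\|_2$ is the spectral norm. For a symmetric set $\Omega$ of positions, $P_\Omega$ sets the entries outside $\Omega$ to zero. The weight matrix $H_\rho$ equals $1$ on $\Omega$ and $1/\rho$ elsewhere, for $1\le\rho\le\infty$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithmic factors.

### 2.1 The Averaging Circuit

Fix positive integers $r_i$ with $2^{r_i}>|b_i|+\sum_j|A_{ij}|$, and put $D=\operatorname{diag}(2^{-r_i})$. The *nodes* of the circuit are the inputs $x_0=1,x_1,\dots,x_k$ and the gates. A *gate* computes $(\pm g'\pm g'')/2$, where each argument is a node or zero. The trees below are those of Knuth and Yao [14].

**Lemma 2.1.** *The number $2^{-r_i}(Ax-b)_i$ is computed by a binary tree of gates whose leaves are inputs or zeros. The number of leaves is at most $r_i+1$ plus the total bit length of the nonzero entries in row $i$ of $[A\ \ b]$.*

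*Proof.* Expand the coefficients in binary. This gives a sum of terms $\pm2^{-l}x_j$ with $1\le l\le r_i$, whose weights $2^{-l}$ add up to less than one. Add at most $r_i+1$ zero terms with weights of the same form, so that the total becomes one. While more than one term remains, the number of terms of smallest weight is even. Replace two of them by a gate of twice that weight, and repeat. ∎

Use a separate tree for each row. Let $\sigma\ge4$ be an upper bound on $k$ plus the total number of leaves. Let $m\ge2$ bound both the number of leaves of each tree and the number of leaves labelled by any one input.

### 2.2 Routing in a Product of Two Graphs

Let $M=2^\ell$, and take the Beneš network with $M$ inlets and $M$ outlets (Appendix A). Attach $\ell$ new vertices, called *entry ports*, to each inlet. Attach $\ell$ new vertices, called *exit ports*, to each outlet. Join the entry ports to the exit ports by a perfect matching. The resulting graph $\Gamma$ has $O(\ell M)$ vertices and edges, and its degrees are $O(\ell)$.

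A *cell* is a pair $(i,j)$ of vertices of $\Gamma$, viewed as a row and a column. Two cells are adjacent if they agree in one coordinate and are adjacent in $\Gamma$ in the other. A *slot* is a cell whose row is an entry port and whose column is an inlet.

The next proof adapts the three-phase routing used for switching networks [5] and product networks [2]. A second edge colouring lets $\ell$ ports share each inlet.

**Lemma 2.2.** *Let $\Sigma_1,\Sigma_2,\dots$ be disjoint nonempty sets of slots. There are pairwise disjoint trees of cells such that the $i$-th tree contains $\Sigma_i$, contains no other slot, and has at most $(6\ell+5)|\Sigma_i|$ cells. They can be found in $\tilde O(\ell^2M^2)$ operations.*

*Proof.* Let $\pi$ permute each $\Sigma_i$ cyclically and fix the other slots. For a slot $w=(a,j)$ write $\pi(w)=(a',j')$, and let $a''$ be the exit port matched with $a'$.

The pairs $(a,a'')$, one for each slot, form an $M$-regular bipartite multigraph. By (A.2), colour its edges properly with the $M$ outlets, and call the colour $o(w)$.

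For a fixed outlet $o$, the slots of colour $o$ use every entry port once and every exit port once. Replacing each port by the inlet or outlet to which it is attached gives an $\ell$-regular bipartite multigraph. Colour this properly with the $\ell$ exit ports attached to $o$, and call the second colour $c(w)$.

Join $w$ to $\pi(w)$ by the route

$$
(a,j)\rightsquigarrow(a,o)\to(a,c)\rightsquigarrow(a'',c)\to(a'',o)\rightsquigarrow(a'',j')\to(a',j').
$$

The three long arrows pass through the Beneš network in row $a$, in column $c$, and backwards in row $a''$. The route has $6\ell+5$ edges. By (A.1), the parts inside each copy of the network can be chosen disjoint, for the following reasons.

- The slots in row $a$ have distinct $j$ and distinct $o$.
- The slots with second colour $c$ enter at distinct inlets and leave at distinct outlets.
- The slots with the same $a''$ have distinct $o$ and distinct $j'$.

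Different copies of the network have no cell in common. Each of the corners $(a,c)$ and $(a'',c)$ determines $o$, and hence determines $w$. Thus the routes, with their last cells removed, are pairwise disjoint, and each contains only its starting slot. The routes starting in $\Sigma_i$ have a connected union. Take a spanning tree of it. ∎

### 2.3 The Weight Pattern

Put $L=\nu+\sqrt{\sigma\log_2\sigma}$. Let $\ell$ be the least integer with $\ell2^\ell\ge c_0L$, where $c_0$ is a large absolute constant. Since $\nu\le k\le\sigma$,

$$
\ell=O(\log\sigma),\qquad \nu\le\ell M=O(L),\qquad \frac{\sigma}{M}=\frac{\sigma\ell}{\ell M}\le L. \tag{2.2}
$$

**Assigning the slots.** Number the inlets $1,\dots,M$. Use separate entry ports for the following three purposes.

1. Every node receives one *home slot*.
2. Group ports into quadruples. Every gate occupies the four slots of one quadruple in one column. The first two are assigned to its arguments and the last two to the gate itself. The slot of a zero argument remains unassigned.
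3. Divide the columns of $S(x)$ into consecutive groups of $M$. Reserve a port for each row $i$ of $S(x)$ and each group that meets the block containing $i$. A position $(i,j)$ in that block receives the slot in the corresponding port and in column $\bar\jmath\equiv j\pmod M$. Assign it to the input $S(x)_{ij}$.

The first two items need $O(\sigma/M+1)$ ports. The third needs at most $\sum_i n_i(n_i/M+2)\le2k/M+2\nu$. By (2.2) there are enough ports when $c_0$ is large.

Apply Lemma 2.2 to the sets of slots assigned to the nodes, and call the resulting trees *nets*. A node has at most $m+3$ slots, so its net has $O(\ell m)$ cells.

**The equations.** Let $\tau$ be the least positive integer with

$$
\theta:=2^{-\tau-2}\le\frac1{2|V(\Gamma)|}.
$$

Let $(a_0,j_0)$ be the home slot of $x_0$. Consider a square matrix $Y$, not necessarily symmetric, with four disjoint kinds of indices: the vertices of $\Gamma$, the $\nu$ *cone indices*, the *chain indices* $i_0,i_1,i_1',\dots,i_\tau,i_\tau'$, and *padding indices* introduced below. Impose these equations.

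- **(E0)** All entries vanish, except possibly those on nets, those in a chain row and column $j_0$, and those in the diagonal blocks on the cone indices.
- **(E1)** The two entries on each edge of each net are equal.
- **(E2)** For a gate in rows $a_1,\dots,a_4$ and column $j$, we have $\pm Y_{a_1j}\pm Y_{a_2j}-Y_{a_3j}-Y_{a_4j}=0$, with the signs of the gate.
- **(E3)** In column $j_0$, we have $Y_{i_0}=1/4$ and $Y_{i_\tau}=Y_{a_0}$, together with $Y_{i_t}=Y_{i_t'}$ and $Y_{i_{t-1}}=Y_{i_t}+Y_{i_t'}$ for $1\le t\le\tau$.
- **(E4)** For a block position $(i,j)$ with slot $(a,\bar\jmath)$, we have $(e_i+e_a)^TY(e_j+e_{\bar\jmath})=I_{ij}$.

Every equation has the form $u^TYv=\gamma$, where $u$ and $v$ are signed sums of at most four distinct unit vectors. Only $O(\ell M)$ vectors with more than one term are needed: one per edge of $\Gamma$, four per quadruple, $2\tau+1$ for (E3), and one per reserved port and per cone index for (E4). Each index occurs in $O(\ell)$ of them, because $\lceil\nu/M\rceil\le\ell$.

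Extend each of these vectors to exactly four terms, using padding indices that belong to it alone, and divide it by two. Under (E0) the padding has no effect. Each equation is then equivalent to one with the modified vectors and right-hand side $0$ or $1/4$.

Let $T$ be the matrix whose rows are all the $e_i^T$, followed by the modified vectors. It has $n=O(L)$ rows, each of unit length. Its absolute row sums are at most $2$ and its absolute column sums are $O(\ell)$. Therefore

$$
\|T\|_2^2=O(\ell). \tag{2.3}
$$

**The pattern.** Put $N=2n=O(\nu+\sqrt{\sigma\log\sigma})$. Partition $X\in\mathbb S^N$ into blocks $X_{11},X_{12},X_{21},X_{22}$, each indexed by the rows of $T$.

The set $\Omega_0$ contains both diagonal blocks, and on each of them $C=TT^T$. For every equation $u^TYv=\gamma$, in its modified form, $\Omega_0$ also contains position $(u,v)$ of $X_{12}$ and its mirror image, and there $C=\gamma$. All other entries of $C$ are zero. Thus the entries of $C$ lie in $\frac14\mathbb Z\cap[-1,1]$.

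Let $J=[I\ \ 0]$, so that $JT=I$. Entries of the submatrix $JX_{12}J^T$ are named as for $Y$. Let $o(X)\in\mathbb R^p$ list its entries at the home slots of the roots of the trees of Lemma 2.1. Let $\bar y(X)\in\mathbb R^k$ list its entries at the home slots of $x_1,\dots,x_k$. The set $\Omega$ consists of $\Omega_0$, the positions of $o(X)$, and their mirror images. The construction takes $\tilde O(N^2)$ operations.

### 2.4 The Error Bound

For $x\in\mathbb R^k$, define $Y(x)$ as follows. On each net it is $\theta$ times the value of the node. In column $j_0$ and rows $i_t,i_t'$ it is $2^{-t-2}$. On the cone indices it is $I-\theta S(x)$. Elsewhere it is zero. The *lift* of $x$ is

$$
\mathcal X(x)=\begin{pmatrix}T&0\\0&T\end{pmatrix}\begin{pmatrix}I&Y(x)\\Y(x)^T&I\end{pmatrix}\begin{pmatrix}T&0\\0&T\end{pmatrix}^T .
$$

In the other direction, define a linear map $\xi:\mathbb S^N\to\mathbb R^k$. The free coordinates of $\xi(X)$ are those of $\bar y(X)/\theta$. Its coordinate at a block position $(i,j)$, $i\le j$, is

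$$
\frac1{2\theta}\,(X_{11}+X_{22}-X_{12}-X_{21})_{ij}. \tag{2.4}
$$

Different coordinates use disjoint sets of positions of $X$. Hence

$$
\theta\|\xi(X)\|\le\|X\|_F. \tag{2.5}
$$

Finally, put

$$
\Pi=I-TJ,\qquad Z=\begin{pmatrix}\Pi^T\Pi&0\\0&\Pi^T\Pi\end{pmatrix},\qquad \varphi(X)=\|P_{\Omega_0}(X-C)\|_F^2+\langle Z,X\rangle .
$$

It is standard in facial reduction that a singular prescribed principal submatrix yields such an exposing matrix $Z$; see [8]. Including its linear term in $\varphi$ is what makes the squared errors in (2.6) linear in $\varphi$.

**Lemma 2.3.** *There is an absolute constant $c_1\ge1$ such that the following hold with $\Lambda=c_1(\ell m)^3$.*

*(a) For every $x$, the lift agrees with $C$ on $\Omega_0$, and*

$$
\langle Z,\mathcal X(x)\rangle=0,\qquad \xi(\mathcal X(x))=x,\qquad o(\mathcal X(x))=\theta D(Ax-b).
$$

*If $x\in\mathcal K$ and $\|x\|_\infty\le1$, then $\mathcal X(x)\in\mathcal E^N$.*

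*(b) For all $x,x'$, we have $\|\mathcal X(x)-\mathcal X(x')\|_F^2\le\Lambda\theta^2\|x-x'\|^2$.*

*(c) If $X\succeq0$, then $\xi(X)\in\mathcal K$. If in addition $\varphi(X)\le1$, then*

$$
\|\theta\xi(X)-\bar y(X)\|^2\le\Lambda\varphi(X),\qquad \|\theta D(A\xi(X)-b)-o(X)\|^2\le\Lambda\varphi(X). \tag{2.6}
$$

*Proof.* (a) The matrix $Y(x)$ satisfies (E0)–(E4), and $\Pi T=0$. The identities follow from this and from (2.4).

Let $x\in\mathcal K$ and $\|x\|_\infty\le1$. All node values then lie in $[-1,1]$. The matrix $Y(x)$ is a direct sum of two parts. The cone part has spectral norm at most one, since $0\preceq\theta S(x)\preceq\theta\nu I\preceq I$. The squared Frobenius norm of the other part is at most

$$
\theta^2|V(\Gamma)|^2+\tfrac1{16}\Big(1+2\sum_{t\ge1}4^{-t}\Big)<1 .
$$

Thus $\|Y(x)\|_2\le1$ and $\mathcal X(x)\succeq0$. Its diagonal is one because the rows of $T$ have unit length.

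(b) A gate changes by at most the largest change among the leaves of its tree. A tree has fewer than $m$ gates, and an input labels at most $m$ leaves. So the squared changes of all nodes add up to $O(m^2)\|x-x'\|^2$. Nets have $O(\ell m)$ cells, which gives

$$
\|Y(x)-Y(x')\|_F^2=O(\ell m^3)\,\theta^2\|x-x'\|^2 .
$$

Passing to the lift multiplies this by at most $2\|T\|_2^4=O(\ell^2)$.

(c) The matrix $X_{11}+X_{22}-X_{12}-X_{21}=[I\ \ {-I}]\,X\,[I\ \ {-I}]^T$ is positive semidefinite. Hence $\xi(X)\in\mathcal K$. Now assume $\varphi=\varphi(X)\le1$, and put $Y=JX_{12}J^T$.

*Step 1: the equations hold approximately.* Write $X_{11}=UU^T$, $X_{12}=UV^T$ and $X_{22}=VV^T$. Then

$$
\|\Pi U\|_F^2+\|\Pi V\|_F^2=\langle Z,X\rangle\le\varphi,\qquad \|U\|_2^2,\ \|V\|_2^2\le\|T\|_2^2+1 .
$$

From the identity

$$
X_{12}-TYT^T=(\Pi U)V^T+TJU(\Pi V)^T
$$

and (2.3), we get $\|X_{12}-TYT^T\|_F^2=O(\ell^2\varphi)$.

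Let $Y^\circ$ be $Y$ with the entries constrained by (E0) set to zero. These positions belong to $\Omega_0$, so $\|Y-Y^\circ\|_F^2\le\varphi$. Therefore $\|X_{12}-TY^\circ T^T\|_F^2=O(\ell^2\varphi)$ as well. Comparing with $C$ on $\Omega_0$ shows that the squared residuals of (E1)–(E4) at $Y^\circ$ add up to $O(\ell^2\varphi)$.

*Step 2: each net is nearly constant.* Let $y_c$ be the entry at the home slot of node $c$. Let $\zeta_c^2$ be the sum of the squared residuals of (E1) on its net. By the Cauchy–Schwarz inequality along a path of the net, the squared difference between $y_c$ and any entry of the net is $O(\ell m\zeta_c^2)$. Each node has $O(m)$ slots. Summed over all assigned slots, these squared differences therefore total $O(\ell^3m^2\varphi)$.

On the cone indices, $X_{11}$ and $X_{22}$ are within $\sqrt\varphi$ of the identity in Frobenius norm. Combining this with (E4) and (2.4) gives

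$$
\|\theta\xi(X)-\bar y(X)\|^2=O(\ell^3m^2\varphi). \tag{2.7}
$$

*Step 3: the circuit is nearly correct.* For a gate $g$, put $\epsilon_g=y_g-(\pm y_{g'}\pm y_{g''})/2$, where a zero argument has value zero. Different gates occupy different slots. So (E2) and Step 2 give

$$
\sum_g\epsilon_g^2=O(\ell^3m^2\varphi).
$$

Along the chain (E3), the error at one level is half the error at the previous level plus a combination of two residuals. Hence the home value $y_0$ of $x_0$ satisfies $|y_0-\theta|^2=O(\ell^2\varphi)$.

Expanding the $i$-th tree from its root, we have

$$
o(X)_i-2^{-r_i}\big(A\bar y(X)-by_0\big)_i=\sum_{g\text{ in tree }i}\pm2^{-\operatorname{depth}(g)}\epsilon_g .
$$

In a binary tree, $\sum_g4^{-\operatorname{depth}(g)}\le2$. Consequently

$$
\|o(X)-D(A\bar y(X)-by_0)\|^2\le2\sum_g\epsilon_g^2 .
$$

The matrix $D[A\ \ b]$ has absolute row sums at most $1$ and absolute column sums at most $m$, so its squared norm is at most $m$. Replace $(\bar y(X),y_0)$ by $(\theta\xi(X),\theta)$ and use (2.7). This proves (2.6). ∎

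## 3 Operators of Full Column Rank

This section treats the problem

$$
\min_{x\in\mathcal K}\ \|Ax-b\|^2,\qquad b\in\mathbb R^p, \tag{3.1}
$$

under the following assumption. It implies the Primal Range-Space Condition of [24].

**Assumption S.** The matrix $A\in\mathbb Z^{p\times k}$ has full column rank. Each row and each column has at most $\Delta$ nonzero entries, all smaller than $2^B$ in absolute value. A number $\rho\ge\sigma_{\max}(A)/\sigma_{\min}(A)$ is given.

### 3.1 The Refinement Method

Put $s=(k+p)\Delta B$. Let $r$ be the least integer such that $2^r$ exceeds every absolute row sum of $A$. Then $1\le r\le\Delta B$. Apply §2 to the homogeneous system $Ax=0$, with all $r_i=r$. By Lemma 2.1 we may take $m=3\Delta B$ and $\sigma=O(s)$.

The matrix $\hat A=2^{-r}A$ has absolute row sums at most $1$, absolute column sums at most $\Delta$, and an entry of absolute value at least $1/(2\Delta)$. Thus

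$$
\frac{\|x\|}{2\Delta\rho}\le\|\hat Ax\|\le\sqrt\Delta\,\|x\|. \tag{3.2}
$$

The case $b=0$ is trivial. Since $\mathcal K$ is a cone, multiplying $A$ or $b$ by a positive number only rescales the problem. So we may assume that

$$
\frac1{12\Delta\rho^2}\le\|b\|\le\frac1{6\Delta\rho^2} \tag{3.3}
$$

and minimize $F(x)=\|\hat Ax-b\|^2$. For $0<\varepsilon<1$, set

$$
c=\frac{\theta^2}{2\Lambda},\qquad Q=2\Lambda(2+4\Delta^2\Lambda),\qquad \delta=\frac{c\,\varepsilon\|b\|^2}{2Q}.
$$

The outer loop follows the pattern of iterative refinement in [1]. It repeatedly minimizes a model that is comparable, from above and below, with the change in the objective.

> **Refinement by H-Norm Problems**
>
> Let $x^0=0$. For $t\ge0$, do
>
> 1. Put $X^t=\mathcal X(x^t)$. Let $L^t$ be the symmetric matrix with $\langle L^t,X\rangle=c\langle\nabla F(x^t),\xi(X)\rangle$ for all $X\in\mathbb S^N$.
> 2. Put $C^t_{ij}=X^t_{ij}-(Z+L^t)_{ij}/\big(2(H_\rho)_{ij}^2\big)$.
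> 3. Find a $\delta$-solution $X$ of (1.2) with weights $H_\rho$ and target $C^t$.
> 4. Set $x^{t+1}=\xi(X)$.

**Theorem 3.1.** *Let Assumption S hold, and let $\mathcal F$ be either $\mathcal E^N$ or $\mathbb S^N_+$. After*

$$
\lceil Q\ln(2/\varepsilon)\rceil=O\big(\Delta^8B^6\log^6s\cdot\log(2/\varepsilon)\big)
$$

*iterations, and after undoing the scaling, the method gives $x\in\mathcal K$ with*

$$
\|Ax-b\|^2\le\min_{x'\in\mathcal K}\|Ax'-b\|^2+\varepsilon\|b\|^2 .
$$

*All subproblems have the same weight matrix, with entries $1$ and $1/\rho$, and have order*

$$
N=O\big(\nu+\sqrt{s\log s}\big).
$$

*They satisfy $\|C^t\|_2=O(\log s)$ and $1/\delta\le s^{O(1)}\rho^4/\varepsilon$. The setup, and each iteration apart from step 3, take $\tilde O(N^2)$ arithmetic operations.*

*Proof.* Let $x^*$ minimize $F$ over $\mathcal K$, with value $F^*\le\|b\|^2$. We prove by induction that $x^t\in\mathcal K$ and

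$$
F(x^t)-F^*\le\big((1-1/Q)^t+\varepsilon/2\big)\|b\|^2. \tag{3.4}
$$

This is clear for $t=0$. Assume it for $t$. Then $F(x^t)\le4\|b\|^2$. By (3.2) and (3.3), both $x^t$ and $x^*$ have norm at most $6\Delta\rho\|b\|\le1$. By Lemma 2.3(a), the segment between them lifts into $\mathcal E^N\subseteq\mathcal F$. Moreover, (2.5) and $c/\theta\le1/2$ give

$$
\|L^t\|_F\le\frac c\theta\cdot4\sqrt\Delta\,\|b\|\le\frac1{3\rho^2}. \tag{3.5}
$$

Up to an additive constant, the objective in step 3 is

$$
\Psi(X)=\Phi(X)+\langle L^t,X-X^t\rangle,\qquad \Phi(X)=\|H_\rho\circ(X-X^t)\|_F^2+\langle Z,X\rangle .
$$

*The model bounds the change in $F$.* Let $X$ be the matrix found in step 3. Since $\Psi(X^t)=0$, we have $\Psi(X)\le\delta$. Also $\|X-X^t\|_F\le\rho\sqrt{\Phi(X)}$. With (3.5), this gives $\Phi(X)\le\frac13\sqrt{\Phi(X)}+\delta$. As $\delta<2/3$, it follows that $\Phi(X)\le1$.

The matrix $X^t$ agrees with $C$ on $\Omega_0$, and $o(X^t)=\theta\hat Ax^t$. Hence

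$$
\varphi(X)+\|o(X)-\theta\hat Ax^t\|^2\le\Phi(X)\le1 .
$$

Lemma 2.3(c) now gives $x^{t+1}\in\mathcal K$ and

$$
\theta\|\hat A(x^{t+1}-x^t)\|\le\sqrt{\Lambda\varphi(X)}+\|o(X)-\theta\hat Ax^t\|\le\sqrt{2\Lambda\Phi(X)} .
$$

That is, $c\|\hat A(x^{t+1}-x^t)\|^2\le\Phi(X)$. Adding $c\langle\nabla F(x^t),x^{t+1}-x^t\rangle$ to both sides, we obtain

$$
c\big(F(x^{t+1})-F(x^t)\big)\le\Psi(X). \tag{3.6}
$$

*The model can be decreased.* Let $x=x^t+(x^*-x^t)/Q$. By Lemma 2.3(a), (b) and (3.2),

$$
\Phi(\mathcal X(x))\le2\theta^2\|\hat A(x-x^t)\|^2+\frac{\Lambda\theta^2}{\rho^2}\|x-x^t\|^2\le cQ\|\hat A(x-x^t)\|^2 .
$$

The small weight $1/\rho$ has cancelled the condition number here. Therefore

$$
\Psi(\mathcal X(x))\le\frac cQ\Big(\langle\nabla F(x^t),x^*-x^t\rangle+\|\hat A(x^*-x^t)\|^2\Big)=\frac cQ\big(F^*-F(x^t)\big). \tag{3.7}
$$

Since $\Psi(X)\le\Psi(\mathcal X(x))+\delta$, inequalities (3.6) and (3.7) yield

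$$
F(x^{t+1})-F^*\le(1-1/Q)\big(F(x^t)-F^*\big)+\frac{\varepsilon\|b\|^2}{2Q}.
$$

This proves (3.4), and with it the accuracy claim.

The bounds on $Q$ and $\delta$ follow from $\Lambda=O((\Delta B\log s)^3)$ and $1/\theta=O(s)$. By (2.3), both $\|X^t\|_2$ and $\|Z\|_2$ are $O(\ell)$. As $Z$ is supported on $\Omega$, inequality (3.5) gives $\|C^t\|_2=O(\log s)$. Finally, $T$ has at most four nonzeros per row, so steps 1, 2 and 4 take $O(N^2)$ operations. ∎

### 3.2 Consequences for Gradient Methods

**Corollary 3.1.** *Fix $\alpha\ge2$, $\beta\ge0$ and $\Delta\ge2$. The following statements are equivalent.*

*(i) For $\mathcal F=\mathbb S^N_+$, a positive integer $\rho$, weights in $\{1,1/\rho\}$ and $0<\delta<1$, a $\delta$-solution of (1.2) can be computed in*

$$
N^\alpha\rho^\beta\operatorname{polylog}\big(N\rho(2+\|C\|_F)/\delta\big)
$$

*arithmetic operations.*

*(ii) Every problem (3.1) that satisfies Assumption S and has no zero rows can be solved to the accuracy of Theorem 3.1 in*

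$$
(\nu+\sqrt k)^\alpha\rho^\beta\operatorname{poly}\big(B,\log(2k\rho/\varepsilon)\big)
$$

*arithmetic operations.*

*Statement (i) with $\mathcal F=\mathcal E^N$ also implies (ii).*

*Proof.* Without zero rows, $p\le\Delta k$. Round $\rho$ up to an integer. Then Theorem 3.1 derives (ii) from either version of (i).

Conversely, multiply the objective in (i) by $\rho^2$. The result is an instance of (3.1) with $\nu=N$, $k=N(N+1)/2$ and $B=O(\log2\rho)$. Its operator has at most two nonzeros per row and column, and condition number at most $\sqrt2\rho$. Apply (ii) with $\varepsilon=\delta/(1+\|C\|_F^2)$. ∎

Take $\nu=0$, $B=O(\log k)$ and $\rho=k$. Then (3.1) is an unconstrained sparse least squares problem, and the conjugate gradient bound for it is $\tilde O(k^2)$ operations. Corollary 3.1 turns any solver satisfying (i) into one that needs $\tilde O(k^{\alpha/2+\beta})$ operations. Hence

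$$
\alpha+2\beta\ge4 \tag{3.8}
$$

must hold, *unless all these sparse problems can be solved in $k^{2-\Omega(1)}\operatorname{polylog}(2/\varepsilon)$ operations*. No such algorithm appears to be known. Bafna and Vyas [3] give conditional evidence for a quadratic barrier in a related setting, with real entries and no such bound on the condition number. Inequality (3.8) is conditional in this sense, while the reduction itself is unconditional.

For $\mathcal F=\mathbb S_+^N$, Nesterov's method for strongly convex functions [19] uses $\tilde O(\rho)$ eigenvalue decompositions. Charge $N^{\omega+o(1)}$ operations for each, where $\omega<2.38$ is the matrix multiplication exponent; see [4]. This gives $(\alpha,\beta)=(\omega+o(1),1)$, which meets (3.8) if $\omega=2$. Under the same condition as (3.8), two further conclusions follow.

- With $\alpha=\omega$, the exponent of $\rho$ cannot be reduced below $2-\omega/2>0.81$.
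- A method whose cost is polylogarithmic in $\rho$ and in the inverse accuracy must have $\alpha\ge4$, although the weights are diagonal and take only two values.

## 4 The General Model

This section drops Assumption S. Let all data of (1.1) be integers, smaller than $2^B$ in absolute value, with $B\ge1$ least. Let $W$ be the diagonal matrix with entry $0$ for a free variable, $1$ for a diagonal entry of a block, and $2$ for an off-diagonal entry. In our coordinates $\mathcal K^*=W\mathcal K$.

A *KKT point* is a tuple $(x,y,v,z)$ with $x$ feasible, $v\ge0$, $z\in\mathcal K$, and

$$
2A^T(Ax-b)+E^Ty+G^Tv=Wz,\qquad \langle v,h-Gx\rangle+\langle Wz,x-d\rangle=0 .
$$

For a given integer $R\ge1$, call it *$R$-bounded* if all its entries lie in $[-R,R]$. In this section the *size* $s\ge2$ is the sum of $k$, the numbers of rows of $A$, $E$ and $G$, the bit lengths of all nonzero data, and the bit length of $R$. Put $\Theta=2^BsR$.

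An instance of (1.2) over $\mathcal E^N$ *represents* (1.1) if there are $k$ positions and a positive factor with two properties. First, reading these entries from any optimal $X$ and multiplying by the factor gives an optimal solution of (1.1). Second, every $x$ that belongs to an $R$-bounded KKT point is obtained in this way.

### 4.1 Zero–One Weights

**Theorem 4.1.** *Suppose that the integer problem (1.1) has an $R$-bounded KKT point. Then it is represented by an instance of order*

$$
N=O\big(\nu+q+\sqrt{s\log s}\big)
$$

*whose weights lie in $\{0,1\}$ and whose target entries lie in $\frac14\mathbb Z\cap[-1,1]$. The instance can be constructed in $\tilde O(N^2)$ operations.*

*Proof.* Introduce $u,z\in\mathcal K$, vectors $g,v\ge0$, and free variables $x,y,w$. Impose

$$
x-u=d,\quad Ax-w=b,\quad Ex=f,\quad Gx+g=h,\quad 2A^Tw+E^Ty+G^Tv=Wz. \tag{4.1}
$$

Taking the inner product of the last equation with $x$, we find

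$$
\langle v,g\rangle+\langle Wz,u\rangle=2\|w\|^2+2\langle b,w\rangle+\langle f,y\rangle+\langle h,v\rangle-\langle Wd,z\rangle. \tag{4.2}
$$

Arrange $w$, padded with zeros, as a square matrix $U$ of order $\lceil\sqrt p\,\rceil$. Add the conditions

$$
\begin{pmatrix}I&U\\U^T&V\end{pmatrix}\succeq0,\qquad 2\operatorname{tr}V+2\langle b,w\rangle+\langle f,y\rangle+\langle h,v\rangle-\langle Wd,z\rangle=0. \tag{4.3}
$$

They imply $\operatorname{tr}V\ge\|w\|^2$. So the left side of (4.2), which is nonnegative, must vanish. Every solution of (4.1) and (4.3) thus gives a KKT point. Conversely, an $R$-bounded KKT point gives a solution with $V=U^TU$, all of whose entries are at most $4\Theta^3$ in absolute value.

Treat the matrix in (4.3) as a new block, with its submatrices $I$ and $U$ fixed by equations. We obtain a system $A'\chi=b'$, $\chi\in\mathcal K'$, with $O(s)$ variables, equations and coefficient bits. Its blocks have total order $2\nu+2q+2\lceil\sqrt p\,\rceil$.

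Let $\lambda$ be a power of two in $[4\Theta^3,8\Theta^3]$. It has $O(s)$ bits. With one more free variable $t$, rescale the system to

$$
A'\chi'-b't=0,\qquad \lambda t=1,\qquad \chi'\in\mathcal K'. \tag{4.4}
$$

Here $\chi=\lambda\chi'$, and $R$-bounded KKT points give solutions with all entries in $[-1,1]$.

Apply §2 to (4.4) with the least admissible $r_i$. Then $\sigma=O(s)$, which gives the stated order. Use the weights $H_\infty$ and the target $C$.

By Lemma 2.3(a), every solution of (4.4) with entries in $[-1,1]$ lifts to a correlation matrix of objective value zero. Every optimal $X$ therefore agrees with $C$ on $\Omega$, so $\varphi(X)=0$ and $o(X)=0$. By Lemma 2.3(c), $\xi(X)=\bar y(X)/\theta$ solves (4.4). The home slots of $x$ and the factor $\lambda/\theta$ give the representation. ∎

### 4.2 Positive Weights

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, let $0<\varepsilon<1$ and $\rho\ge\Theta^{c_2}/\varepsilon^2$, where $c_2$ is a suitable absolute constant. Keep the same pattern and target, and use the weights $H_\rho$. From any $\rho^{-2}$-solution over $\mathcal E^N$, one obtains in $O(s)$ operations a point $\hat x$ with*

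$$
\hat x-d\in\mathcal K,\qquad \|E\hat x-f\|\le\varepsilon,\qquad \|[G\hat x-h]_+\|\le\varepsilon,
$$

*whose objective value exceeds the optimal value of (1.1) by at most $\varepsilon$.*

*Proof.* In this proof, $\lesssim$ hides a fixed power of $\Theta$. An optimal matrix of Theorem 4.1 now has objective value at most $N^2/\rho^2$. So the given solution $X$ satisfies $\|P_\Omega(X-C)\|_F\lesssim1/\rho$.

Since $\langle Z,X\rangle=\langle Z,P_\Omega(X-C)\rangle$, we have $\varphi(X)\lesssim1/\rho$. In particular $\varphi(X)\le1$ when $c_2$ is large. By Lemma 2.3(c), $\xi(X)$ satisfies the cone constraints of (4.4) exactly, and its equations with residual $\lesssim\rho^{-1/2}$. The entries of $X$ lie in $[-1,1]$, so those of $\lambda\xi(X)$ are $\lesssim1$ in absolute value. After multiplying by $\lambda$, the equations in (4.1) and (4.3) hold with residual $\lesssim\rho^{-1/2}$, and hence so does (4.2).

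Let $I'$ be the upper left submatrix of the computed block in (4.3). Positive semidefiniteness gives $\|U\|_F^2\le\|I'\|_2\operatorname{tr}V$. Therefore $\|w\|^2-\operatorname{tr}V\lesssim\rho^{-1/2}$, and

$$
\langle v,g\rangle+\langle Wz,u\rangle\lesssim\rho^{-1/2}.
$$

Put $\hat x=d+u$. Its constraint violations are $\lesssim\rho^{-1/2}$. Consider the convex function

$$
\mathcal L(x)=\|Ax-b\|^2+\langle y,Ex-f\rangle+\langle v,Gx-h\rangle-\langle Wz,x-d\rangle .
$$

The preceding estimates show that

$$
\|\nabla\mathcal L(\hat x)\|\lesssim\rho^{-1/2},\qquad \|A\hat x-b\|^2-\mathcal L(\hat x)\lesssim\rho^{-1/2}.
$$

For an optimal $x^*$ with $\|x^*\|_\infty\le R$, we have $\mathcal L(x^*)\le\|Ax^*-b\|^2$ and

$$
\mathcal L(\hat x)\le\mathcal L(x^*)+\|\nabla\mathcal L(\hat x)\|\,\|\hat x-x^*\| .
$$

Thus $\|A\hat x-b\|^2-\|Ax^*-b\|^2\lesssim\rho^{-1/2}$. Choosing $c_2$ large completes the proof. ∎

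**Remark.** Theorem 4.2 allows dense rows, rank deficiency and linear constraints, but it controls the weight ratio only up to a power of $\Theta/\varepsilon$. Whether the polynomial dependence on $\Delta$ can be removed from Theorem 3.1 is not settled here.

### 4.3 Optimality of the Order

**Theorem 4.3.** *For every finite set $\mathcal A\subset\mathbb R$ there is $c>0$ with the following property. For all sufficiently large $s_0$ and all $0\le\nu_0\le s_0$, some integer problem (1.1), with $R=1$, $s\le s_0$, $\nu+q\le\nu_0$ and an $R$-bounded KKT point, has no representation with weights and target entries in $\mathcal A$ of order less than*

$$
c\big(\nu_0+\sqrt{s_0\log s_0}\big).
$$

*Proof.* It suffices to obtain the two terms from separate instances. In both, $A=0$ and $b=0$, so every feasible point is part of a KKT point with zero multipliers.

*The first term.* Take $x,x'\in\mathbb R_+^n$ with $x+x'=\mathbf 1$. This instance has $\nu=2n$ and size $O(n)$, and its solution set is an $n$-dimensional cube. The following argument is the known dimension bound for semidefinite lifts of polytopes; compare [10].

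The matrix $H\circ X$ is constant on the optimal set of (1.2). That set is therefore an affine section of $\mathbb S^N_+$, and a representation maps it linearly onto the cube. A maximal chain of nonempty faces of the cube pulls back to a strictly increasing chain of $n+1$ faces of the section. A face of such a section consists of all its matrices whose range lies in the range of a relative interior point of the face [21]. These ranges increase strictly along the chain. Hence $N\ge n$. Take $n$ proportional to $\nu_0$; bounded values of $\nu_0$ are covered by the second term.

*The second term.* Take free variables $x,x'\in\mathbb R^n$ with $x'=Px$, where $P$ is a zero–one matrix with five ones in each row. These instances have $\nu=0$ and size $O(n)$. There are

$$
\binom n5^n\ge(n/5)^{5n}
$$

of them. The vectors read from a representation span the graph of $P$. So $H$, $C$ and the $2n$ positions determine $P$, whatever the positive factor is.

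Suppose that all these instances have representations of order at most $N_0$. If $N_0>n$, there is nothing to prove. Otherwise, counting the orders, the data and the positions gives

$$
N_0\,|\mathcal A|^{2N_0^2}\,n^{4n}\ge(n/5)^{5n}.
$$

For large $n$, it follows that $N_0^2\ge c'n\log n$, with $c'>0$ depending only on $|\mathcal A|$. Take $n$ proportional to $s_0$. ∎

## A Permutation Networks

The following classical facts are used in §§2.2.

**(A.1)** For $M=2^\ell$, the Beneš network consists of two butterfly graphs placed back to back. It has $2\ell+1$ levels of $M$ vertices and maximum degree four. The vertices of the first and last levels are its inlets and outlets. For every bijection from the inlets to the outlets, there are $M$ vertex-disjoint paths of length $2\ell$ joining corresponding vertices. They can be found in $\tilde O(M)$ operations [5, 17].

**(A.2)** (König's theorem.) The edges of an $r$-regular bipartite multigraph can be coloured with $r$ colours so that every vertex meets each colour exactly once. The colouring can be found in time nearly linear in the number of edges [6].
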